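# The Exact Membership Query Complexity of Threshold Functions with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C_t$ be the class of threshold functions of $n$ variables with weights in $\{0,1,\dots,t\}$. We determine exactly how many membership queries are needed to learn $C_t$, for every $t\ge2$ and every $n$ larger than an absolute constant. For $t<n/2$ the number is $\binom{n+1}{t}+1$, and it is attained by a deterministic proper algorithm whose running time is polynomial in this number. For $t\ge n/2$ it is $\binom{n+1}{\lceil n/2\rceil}$, as for the class of all monotone functions. The best published bounds were $\Omega\big(\binom nt\big)$ and $n^{O(t)}$.

## 1 Introduction

In exact learning from membership queries [A88], an algorithm asks for the values of an unknown function $f:\{0,1\}^n\to\{0,1\}$ at assignments of its choice, and must identify $f$ within a known class. The algorithm is *proper* if its output is represented as a member of that class.

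We consider the class $C_t$ of *threshold functions*
$$f=[w_1x_1+\dots+w_nx_n\ge b],\qquad w_i\in\{0,1,\dots,t\},\quad b\in\mathbb Z.$$
Let $\mathrm{MQ}(n,t)$ be the least worst-case number of queries of a deterministic algorithm that learns $C_t$.

Abboud, Agha, Bshouty, Radwan and Saleh [AABRS99] learned $C_t$ with $n^{O(t^5)}$ queries and proved a lower bound of $\Omega\big(\binom nt\big)$ for $t\le n/2$. Abasi, Abdi and Bshouty [AAB14] reduced the upper bound to $n^{O(t)}$, using two rounds of queries. Their algorithm examines Hamming balls of radius about $4t$, so its cost is roughly the fourth power of the lower bound. Hansel [H66] proved that every monotone function can be learned with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}=\binom{n+1}{\lceil n/2\rceil}$ queries.

Here we find the exact value, with no restriction on how $t$ grows with $n$.

**Theorem 1** *There is an absolute constant $n_0$ such that for all $n\ge n_0$ and all $t\ge2$,*
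$$\mathrm{MQ}(n,t)=\begin{cases}\binom{n+1}{t}+1,& t<n/2,\\[4pt] \binom{n+1}{\lceil n/2\rceil},& t\ge n/2.\end{cases}$$
*For $t<n/2$ this is attained by a proper algorithm that runs in time $\binom{n+1}{t}^{O(1)}$.*

The condition $t\ge 2$ is necessary, since $|C_1|>n2^{n-1}$. Our algorithm is fully adaptive, and our value of $n_0$ is very large.

The main step shows that the full cost is needed only when the target looks symmetric in its relevant variables. Once the answers reveal two different positive weights, $2^{o(t)}\binom{n}{\lfloor0.98t\rfloor}$ further queries suffice (Theorem 8). The algorithm therefore guesses a symmetric function, tests it economically, and uses a counterexample to reveal two such weights.

## 2 Preliminaries

This section fixes the notation and proves three combinatorial lemmas. Throughout, $t\ge2$ and all implied constants are absolute.

### 2.1 Witnesses and Duality

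We identify assignments with subsets of $[n]$. We write $A+p$ and $A-p$ for adding and deleting an element, and $w(A)=\sum_{q\in A}w_q$. A set is *true* or *false* according to the value of the target $f$. For the analysis we fix a representation $(w,b)$ of $f$. No query is asked twice.

A *witness that $p$ is relevant* is a set $A\not\ni p$ with $f(A)=0$ and $f(A+p)=1$. We write $p\succ q$ if some set $A$ avoiding $p$ and $q$, again called a *witness*, has $f(A+q)=0$ and $f(A+p)=1$. This forces $w_p>w_q$. If neither $p\succ q$ nor $q\succ p$, then exchanging $w_p$ and $w_q$ does not change $f$.

A *split* consists of variables $i,j$, a witness that $j$ is relevant, and a witness for $i\succ j$. It proves that $0<w_j<w_i$.

The *dual* of $f$ is $A\mapsto1-f([n]\setminus A)$. It is a threshold function with the same weights.

Given two functions in $C_t$, dynamic programming on pairs of partial sums finds an assignment on which they differ, if there is one, in time $\mathrm{poly}(n,t)$ [AAB14].

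### 2.2 Sequences without Zero Sums

A sequence is *zero-sum free* if no nonempty subsequence has sum $0$. The length bound below is the standard rearrangement argument, used for this class in [AAB14]. Stronger bounds on the number of distinct values appear in work on Knapsack [CLMZ23, J23]. An elementary one is enough for us.

**Lemma 2** *A zero-sum free sequence of integers in $[-t,t]$ whose total is in $[-6t,6t]$ has at most $12t$ terms and $O(t^{2/3})$ distinct values.*

**Proof:** Order the terms by taking a positive term when the current sum is at most $0$ and a negative term otherwise, for as long as possible. The remaining terms have one sign. All partial sums then lie in $[-6t,6t]$, and they are distinct. This bounds the length.

By symmetry it remains to bound the number of positive values. Suppose there are at least $4d^2$. Take terms with $4d^2$ distinct positive values, sort them, and divide them into $2d$ consecutive groups of size $2d$. At least $d$ groups, say $G_1,\dots,G_d$, have diameter at most $t/d$.

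Let $\sigma_s$ be the least sum of $d$ terms of $G_s$. Moving from the lowest $d$ terms to the highest, one position at a time, gives at least $d^2$ distinct sums of $d$-subsets of $G_s$. They all lie in $[\sigma_s,\sigma_s+t]$.

Define $T_s$ by starting from $T_{s-1}\cup G_{s-1}$, or from $\emptyset$ if $s=1$, and adding unused negative terms until $\sum T_s+\sigma_s\le0$ or none remain. By induction, $\sum T_s+\sigma_s\ge-t$. Also $\sum T_s+\sigma_s\le6t$, since it is at most the total when no negative terms remain.

Thus the sets $T_s\cup G$, for $d$-subsets $G\subset G_s$, have sums in $[-t,7t]$. Sets with different $s$ are strictly nested, so their sums differ. Hence $d^3\le8t+1$. $\square$

### 2.3 Sums of Intervals

A set $\Gamma\subset\mathbb Z+\frac12$, whose elements we call *cuts*, is *fine* if it satisfies the following.

* **(F1)** $\Gamma\subset(-t,t)$, and there are cuts $c_1<0<c_2$ with $c_2-c_1\le t/2$.
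* **(F2)** Either every cut has another cut within distance $t-2$, or $\Gamma=\{\pm\frac12,\pm(t-\frac12)\}$.

An *item* is an interval $[l,h]$ with integer endpoints that is contained in $[0,t]$ or in $[-t,0]$. It is *thin* if $l=h$ and *wide* otherwise. The *sum* of a family $R$ of items is $[l(R),h(R)]$, where the lower and upper endpoints are added separately. Families may contain repeated items.

The next lemma is the source of the saving in the exponent.

**Lemma 3** *Let $\Gamma$ be fine. Suppose that the sum of a family $\mathcal I$ contains a cut, and that the sum of no proper subfamily does. Then:*

1. *$|\mathcal I|\le12t+1$, and the thin items take $O(t^{2/3})$ distinct values.*
2. *At most $0.98t$ items are wide.*

**Proof:** Let $c$ be a cut in the sum, and let $\phi\ge1$ be the number of wide items. An item of length at least $2$ can be shortened by $1$ at one of its ends while keeping $c$ in the sum. This preserves the hypotheses, $\phi$, and the thin items. So we assume that every wide item has length $1$.

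Define the positive integers
$$P=h(\mathcal I)-c+\tfrac12,\qquad Q=c-l(\mathcal I)+\tfrac12 .$$
Then $P+Q=\phi+1$. Call $R\subseteq\mathcal I$ *high* if $h(R)\ge P$ and *low* if $l(R)\le-Q$. These conditions say that the sum of $\mathcal I\setminus R$ lies below or above $c$, respectively. Hence **every nonempty $R$ is high or low**. In particular, a nonnegative item is high and a nonpositive item is low. Negating all items and cuts exchanges $P$ with $Q$ and high with low.

For part 1, omit one wide item $I$. Represent $P-1$ of the other wide items by their lower endpoints, the remaining $Q-1$ by their upper endpoints, and the thin items by their values. A nonempty subfamily whose representatives add up to $0$ would be neither high nor low. The total of all representatives is $c-\frac12-l(I)\in[-2t,2t]$, so Lemma 2 applies.

We prove part 2 in three steps.

*Items of one sign.* Suppose all items are nonnegative; the opposite case is symmetric. Let $g=c_2-c_1$, and let $\phi_0$ be the number of items equal to $[0,1]$. The sum of $g$ such items contains $c_2$. So if $\phi=\phi_0$, then $\phi\le g$.

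Otherwise $\phi_0\le g-1$. Deleting a wide item other than $[0,1]$ leaves a sum below $c<t$. Therefore $\phi_0+2(\phi-\phi_0-1)\le t-1$, which gives $\phi\le3t/4$. From now on both signs occur.

*The bound $\phi\le t-1$.* If $I$ is nonnegative, $J$ is nonpositive and $\{I,J\}$ is high, then
$$t\ge h(I)\ge P-h(J)\ge P-l(J)-1\ge P+Q-1=\phi. \tag{1}$$
By symmetry we may assume that such a pair exists.

Suppose $\phi=t$, so that (1) holds with equality throughout. The sum of $\mathcal I\setminus\{J\}$ then begins at $c+\frac12$ and has length $t-1$. The sum of $\mathcal I\setminus\{I,J\}$ ends at $c-\frac12$. Its length is $t-2$ if $I$ is wide and $t-1$ if $I$ is thin. Neither sum contains a cut, so no other cut is within distance $t-2$ of $c$.

By (F2), $\Gamma=\{\pm\frac12,\pm(t-\frac12)\}$. Since $h(I)=t$ and $I$ contains no cut, $I$ is thin. Then no other cut is within distance $t-1$ of $c$, which is false for this $\Gamma$. Hence $\phi\le t-1$, and this proves part 2 for $t\le50$.

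*Large $t$.* Suppose $t>50$ and $\phi>0.9t$, and put $\delta=t-\phi<0.1t$. By symmetry assume $Q\ge P$, so $Q>0.45t$. Note that $t-Q=P-1+\delta$.

Call a nonnegative item $I$ *big* if $l(I)>t-Q$. A big item together with a nonpositive item is not low, so it is high. By (1), every big item has $l(I)\ge\phi-1>0.45t$.

Set aside one nonpositive item $J_0$, and form *blocks* as follows. Each nonnegative item that is not big is a block by itself. The big items are paired with nonpositive items other than $J_0$ until one kind runs out, and each pair is a block. Every block $R$ is high and satisfies $l(R)\le t-Q$. Let $W$ consist of the items other than $J_0$ that are in no block. They have a common sign, and each has $|l|>0.45t$.

Let $R_0$ be the union of the blocks with $l\le0$. The sum of each such block contains $0$. So the sum of $R_0$ contains $0$ and lies inside $(c_1,c_2)$. Thus $R_0$ has fewer than $t/2$ wide items, and $-t/2\le l(R_0)\le0$.

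Let $R_1,\dots,R_\mu$ be the other blocks. Each is high and has at most two items, so $l(R_s)\ge\max(1,P-2)$. We claim that every $U_s=\{J_0\}\cup R_1\cup\dots\cup R_s$ is low. This holds for $s=0$. If $U_s$ is low, then
$$s\max(1,P-2)\le t-Q=P-1+\delta,$$
so $s\le\delta+2$. If also $s<\mu$, then
$$h(U_{s+1})\le -Q+(t-Q)+(2s+3)\le P-Q+3\delta+6<P.$$
So $U_{s+1}$ is not high, and the claim follows. In particular, $\mu\le\delta+2$ and $-t\le l(U_\mu)\le0$.

Since $-2t<l(\mathcal I)<t$, we have $|l(W)|=|l(\mathcal I)-l(R_0)-l(U_\mu)|<2.5t$. Therefore $|W|\le5$. Counting wide items gives
$$\phi<t/2+(2\delta+5)+5<0.7t+10<0.9t,$$
a contradiction. $\square$

### 2.4 Coverings

A *pattern of size $s$* prescribes, for each of $s$ elements, whether it belongs to a set. Put $\rho(x)=(1+\ln x)/x$. This function decreases for $x\ge1$, and $\rho(2)<0.85$. We use the greedy covering method of Stein and Lovász [S74, L75].

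**Lemma 4** *Let $1\le s<\ell<\nu$. The following families of $\ell$-subsets of $[\nu]$ can be constructed in time polynomial in $2^s\binom\nu s$.*

1. *A family of at most $1+\rho(\ell)\binom\nu s$ sets such that every $s$-set is contained in one of them.*
2. *If $\ell<\nu-s$, a family of $O\big(\frac{\log(s+1)}s\binom\nu s\big)$ sets that matches every pattern of size $s$.*

**Proof:** Suppose there are at most $M$ patterns, each matched by at least a fraction $\pi\ge1/M$ of the $\ell$-sets. The method of conditional expectations finds a set matching at least a fraction $\pi$ of the patterns that are still unmatched. After $\lceil\ln(M\pi)/\pi\rceil$ choices, at most $1/\pi$ patterns remain. So $1+(1+\ln(M\pi))/\pi$ sets suffice.

For part 1, take $M=\binom\nu s$ and $\pi=\binom\ell s/\binom\nu s$, and use $\binom\ell s\ge\ell$.

For part 2, the two kinds of constant patterns are handled by part 1 and complementation. For the others, assume $\ell\le\nu/2$ by symmetry. A nonconstant pattern is matched by at least $\binom{\nu-s}{\ell-s+1}$ sets. This is a fraction
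$$\frac{(\nu-\ell)\binom{\ell}{s-1}}{s\binom\nu s}\ \ge\ \frac{s\nu}{4\binom\nu s}.$$
With $M=2^s\binom\nu s$, we need $O\big(\frac{\log\nu}\nu\binom\nu s\big)$ more sets. $\square$

## 3 Lower Bound

For $X\subseteq[n]$ and $1\le k\le|X|$, let $T_{X,k}(A)=[\,|A\cap X|\ge k\,]$. Its dual is $T_{X,|X|+1-k}$. The first construction in the next proof is from [AABRS99]. For unbounded weights, compare [ABS95].

**Theorem 5** *For $t\le n$ we have $\mathrm{MQ}(n,t)\ge\binom{n+1}t$. For $t<n/2$ we have $\mathrm{MQ}(n,t)\ge\binom{n+1}t+1$.*

**Proof:** Given a $t$-set $A$, put weight $t-1$ on $A$ and weight $t$ elsewhere, with threshold $t^2-t+1$. Given a $(t-1)$-set $A$, put weight $t$ on $A$ and weight $t-1$ elsewhere, with threshold $t^2-t$. In both cases the function differs from $T_{[n],t}$ only at $A$.

So on the target $T_{[n],t}$, an algorithm must ask all $\binom{n+1}t$ sets of sizes $t-1$ and $t$. On the dual target it must ask all their complements. If $t<n/2$ these two collections are disjoint, and the first query lies outside one of them. $\square$

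Applying this to $C_{\lceil n/2\rceil}$ and using Hansel's upper bound proves Theorem 1 for $t\ge n/2$. From now on $t<n/2$, and we write
$$N=\binom{n+1}{t}.$$
Note that $N\ge\max(n,2^t)$.

## 4 Testing Symmetric Functions

In this section we show how to check whether the target is a given $T_{X,k}$. Put $m=|X|$, $k'=m+1-k$ and $Z=[n]\setminus X$. A *test* is a set of assignments on which no other function in $C_t$ agrees with $T_{X,k}$.

The *full test* consists of the $k$-subsets of $X$ and the sets $B\cup Z$ for all $(k-1)$-subsets $B$ of $X$. It is a test by monotonicity, and its size is $\binom{m+1}k=\binom{m+1}{k'}$.

When $k=t$, the full test may use up all our queries. We therefore order it so that a late counterexample requires no queries outside the test. The family postponed to the end comes from the residue construction of Graham and Sloane [GS80].

**Lemma 6** *Let $k=t$ and $m\ge2t$. In time $N^{O(1)}$ one can construct a family $\mathcal L$ of at least $\frac{m-2t+2}{m}\binom mt$ $t$-subsets of $X$ with the following property. If $f\in C_t$ agrees with $T_{X,t}$ on the full test outside $\mathcal L$, then a representation of $f$ can be read from its values on $\mathcal L$.*

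**Proof:** Identify $X$ with $\mathbb Z_m$ and classify the $t$-sets by the sum of their elements. Let $\mathcal L$ be the union of the $m-2t+2$ largest classes. Each $(t-1)$-set lies in at most $m-2t+2$ members of $\mathcal L$.

If all members of $\mathcal L$ are true, then $f=T_{X,t}$. Otherwise, sort $X$ by increasing weight and let $B$ consist of the first $t-1$ variables. The first $t$ variables form a false set. Some $q$ in positions $t,\dots,m-t+2$ has $B+q\notin\mathcal L$, so $B+q$ is true.

Put $d=w_q$. The first $t$ weights are then at most $d-1$, and the last $t-1$ weights are at least $d$. The last $t-1$ variables together with $Z$ form a false set. Hence
$$(t-1)d+w(Z)+1\le b\le w(B)+d\le(t-1)(d-1)+d.$$
This forces $d=t$, $w(Z)=0$, and equality throughout. So $b=t^2-t+1$, and every weight in $X$ is $t-1$ or $t$. The variables of weight $t-1$ are exactly those that occur in false members of $\mathcal L$. $\square$

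When both $k$ and $k'$ exceed $t$, we need a test smaller than the full one.

**Lemma 7** *If $k,k'>t$, then in time $N^{O(1)}$ one can construct a test of size at most*
$$0.9\binom{m+1}t+0.1\binom{2t+1}t+O(1).$$

**Proof:** Fix $k-t$ variables of $X$ to $1$ and $k'-t-1$ others to $0$. On this subcube the function has $2t$ relevant variables and threshold $t$. We begin with its full test, of size $\binom{2t+1}t$.

We then release the fixed variables one at a time, starting with one that is fixed to $1$. At each step we add assignments that extend the agreement of $f$ and $T_{X,k}$ from the old subcube to the new one.

Suppose that on the old subcube both functions equal $T_{Y,\ell}$. Put $\nu=|Y|\ge 2t$ and $\ell'=\nu+1-\ell$. Initially $(\ell,\ell')=(t,t+1)$, and after the first step both numbers exceed $t$. So by duality we may assume that the released variable was fixed to $1$, that $\ell\ge t$, and that $\ell'\ge t+1$. On the new half of the subcube we must verify that $f$ equals $T_{Y,\ell+1}$.

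We first show that nearly all weights in $Y$ are equal. Every $\ell$-subset of $Y$ outweighs every $(\ell-1)$-subset. By complementation the same holds for $\ell'$, and hence for $\mu=\min(\ell,\ell')$. Let $v_1\le\dots\le v_\nu$ be the weights in $Y$ and put $d=v_\mu$. Then
$$\sum_{s<\mu}(d-v_s)+\sum_{s\ge\nu-\mu+2}(v_s-d)\le d-1,$$
and all terms are nonnegative. If $v_{\nu-\mu+2}>d$, the left side is at least $t-1$ and the right side is at most $t-2$. So $v_{\nu-\mu+2}=d$, and at most $d-1$ weights differ from $d$.

Call a variable of $Y$ *light* or *heavy* if its weight is below or above $d$. There are at most $t-1$ such variables. If one is heavy, then $d<t$ and there are at most $t-2$.

It suffices to check a lightest $(\ell+1)$-subset of $Y$ without $Z$, and a heaviest $\ell$-subset together with $Z$. A subset that contains all light variables and no heavy one is lightest for its size. The opposite pattern gives a heaviest subset. We therefore take from Lemma 4:

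* a family of $(\ell+1)$-sets such that every $(t-1)$-set is contained in one;
* a family of $\ell$-sets such that every $(t-1)$-set is disjoint from one;
* if $t\ge3$, families of both sizes that match every pattern of size $t-2$.

The first two families handle the case of no heavy variable, which is the only case when $t=2$. The third handles the other case.

The first two families have at most $2+(\rho(\ell+1)+\rho(\ell'-1))\binom\nu{t-1}$ members. Both arguments of $\rho$ are at least $2$, and one exceeds $\nu/2$. Since $\binom\nu{t-2}\le\frac{2t}\nu\binom\nu{t-1}$, the whole step costs at most
$$\Big(\rho(2)+O\Big(\frac{\log\nu}\nu\Big)\Big)\binom\nu{t-1}.$$
This is at most $0.9\binom{\nu+1}{t-1}$ once $\nu$ exceeds an absolute constant. The steps with smaller $\nu$ cost $O(1)$ in total. The lemma follows from
$$\sum_{\nu=2t}^{m-1}\binom{\nu+1}{t-1}=\binom{m+1}t-\binom{2t+1}t.\qquad\square$$

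## 5 The Algorithm

We first treat the case in which a split is given, and then the general case.

### 5.1 The Algorithm Given a Split

Put $r=\lfloor0.98t\rfloor$, so that $1\le r\le t-1$. This subsection proves the following.

**Theorem 8** *Given a split, a target in $C_t$ can be properly learned in time $N^{O(1)}$ with at most*
$$E=2^{O(t^{5/6}\log t)}\binom nr$$
*membership queries.*

**The two runs.** Let $i,j$ be the variables of the split. We run the procedure below twice.

* In one run, $D=\{j\}$ and $A$ is the witness that $j$ is relevant.
* In the other, $D=\{i,j\}$ and $A$ is the witness for $i\succ j$.

Let $V=[n]\setminus D$. For $q\in V$, put $u_q=-w_q$ if $q\in A$ and $u_q=w_q$ otherwise. For $S\subseteq V$, let
$$F(S)=\big(f((A\triangle S)\cup D')\big)_{D'\subseteq D}.$$
Evaluating $F(S)$ takes at most four queries. It records on which side $u(S)$ lies of each cut in
$$\Gamma=\{b-\tfrac12-w(A\cup D'):D'\subseteq D\}.$$
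In the first run there are two cuts, at distance $w_j$ and on opposite sides of $0$. In the second the cuts are $\gamma,\ \gamma-w_j,\ \gamma-w_i,\ \gamma-w_i-w_j$, where $w_j<\gamma<w_i$. In both runs $\Gamma\subset(-t,t)$, and so $|w(A)-b|\le t$.

In at least one run $\Gamma$ is fine. If $w_i>2w_j$, then $t\ge 3$ and $w_j\le(t-1)/2\le t-2$, so the first run qualifies. Otherwise $w_i-w_j\le t/2$, and the second run satisfies (F1). In that run each cut has another at distance $w_j$. Either $w_j\le t-2$, or $w_j=t-1$, $w_i=t$ and $\gamma=t-\frac12$. So (F2) holds as well.

Each run will obey the stated bounds and return at most one function in $C_t$. A run with fine $\Gamma$ will return $f$. If two different functions are returned, one more query decides between them, as in Lemma 3 of [AABRS99].

**Cells.** Each variable in $V$ has a *rank*, initially $0$. A *cell* consists of all variables of one rank inside $A$, or of all variables of one rank outside $A$. We maintain two invariants.

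* **(I1)** Variables of equal weight on the same side of $A$ have equal rank.
* **(I2)** A variable of rank $\lambda$ begins a chain $p_0\succ p_1\succ\dots\succ p_\lambda$.

By (I2), ranks are at most $t$ and there are at most $2t+2$ cells. By (I1), the variables of any one weight lie in at most two cells.

The *type* of $S\subseteq V$ lists the sizes of its intersections with the cells. A type is *mixed* if $F$ is not constant on the sets of that type. A *prefix* of a cell is an initial segment in the order of the indices.

Let $K$ be a sufficiently large constant. Let $\mathcal F$ consist of the sets of size at most $12t+1$ that are obtained from a union of prefixes of at most $Kt^{2/3}$ cells by adding or deleting at most $r$ variables in total. The prefixes involved have length $O(t)$, so
$$|\mathcal F|\le2^{O(t^{2/3}\log t)}\binom nr.$$

**Lemma 9** *If $\Gamma$ is fine and some type is mixed, then $\mathcal F$ contains two sets of the same type with different values of $F$.*

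**Proof:** Take a coordinatewise minimal mixed type $\tau$. We associate items with each cell. Let the cell have $u$-values $v_1\le\dots\le v_\nu$, let $k$ be its entry in $\tau$, and put $\kappa=\min(k,\nu-k)$. Take the *paired items*
$$[v_s,\ v_{\nu-\kappa+s}],\qquad 1\le s\le\kappa.$$
If $k>\nu/2$, also take the thin items $[v_s,v_s]$ for $\kappa<s\le\nu-\kappa$. This gives $k$ items. Their lower endpoints are the $k$ smallest values in the cell, and their upper endpoints are the $k$ largest.

The endpoints of the sum of all items are thus the minimum and maximum of $u(S)$ over sets of type $\tau$. So this sum contains a cut. The endpoints of the sum of a proper subfamily are attained by two sets of a common smaller type, so that sum contains no cut. Hence Lemma 3 applies.

We claim that for every $S$ of type $\tau$, some $S'\in\mathcal F$ of type $\tau$ has $u(S')=u(S)$. We construct $S'$ cell by cell.

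*Case I: all $\kappa$ paired items are wide.* Leave $S$ unchanged in this cell. If $k\le\nu/2$, it differs from the empty prefix in $\kappa$ places. Otherwise it differs from the whole cell in $\kappa$ places, and the cell has a thin item.

*Case II: some paired item is thin, with value $d$.* Every paired item then has lower endpoint at most $d$ and upper endpoint at least $d$. Values below $d$ are lower endpoints of earlier paired items, and values above $d$ are upper endpoints of later ones. So the number of variables with $u_q\ne d$ is at most the number of wide items of the cell. Replace the members of $S$ of value $d$ by the same number of first variables of value $d$ in the cell. The result differs from a prefix only at variables with $u_q\ne d$.

In both cases the number of changes to the prefix is at most the number of wide items of the cell. Also, a nonempty prefix is used only if the cell has a thin item. Lemma 3 and (I1) now give $S'\in\mathcal F$. $\square$

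**Refining the cells.** In each round we evaluate $F$ on $\mathcal F$. If no two sets of the same type have different values, the refinement ends.

Otherwise we pass from one such set to the other by $O(t)$ exchanges within cells. This yields a set $S$ of size $O(t)$ and variables $p,q\notin S$ in one cell $G$ with $F(S+p)\ne F(S+q)$. These answers contain a witness for $p\succ q$ or for $q\succ p$. Say $p\succ q$.

We raise the rank of $p$, together with enough other variables to keep (I1). Start with $U=\{p\}$ and $S_p=S$. While there is an untried pair $x\in U$, $y\in G\setminus(U+q)$, do the following.

1. Let $S'=S_x-y+x$ if $y\in S_x$, and $S'=S_x$ otherwise.
2. Evaluate $F(S'+y)$ and $F(S'+q)$.
3. If the answers witness $y\succ q$, add $y$ to $U$ and set $S_y=S'$.

Finally, increase the rank of every member of $U$ by one.

If $w_y=w_x$, the answers in step 2 equal $F(S_x+x)$ and $F(S_x+q)$, so $y$ is added. This preserves (I1). Every $y\in U$ satisfies $y\succ q$, which preserves (I2).

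To count the queries, note that every $S_x$ is contained in $S\cup U$. A replacement in step 1 therefore occurs only when $y\in S$. There are at most $|S|n$ such pairs, and at most $|S|+1$ distinct sets $S_x$. So the construction of $U$ asks $O(tn)$ distinct queries.

Group the variables by weight and by side of $A$. There are at most $2t+2$ groups, and each round raises the rank of at least one. Hence there are $O(t^2)$ rounds. When the refinement ends in a run with fine $\Gamma$, no type is mixed, by Lemma 9.

**Finding the weights.** Call an assignment $(A\triangle S)\cup D'$ *near* if $|S|\le Kt^2$ and $S$ meets at most $Kt^{5/6}$ cells. We evaluate $F$ on one set of each such type, using $2^{O(t^{5/6}\log t)}$ queries. If no type is mixed, this gives $f$ on all near assignments.

The next lemma shows that these values suffice. Its proof uses decomposition into zero-sum blocks, an idea from [AAB14].

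**Lemma 10** *Every relation $p\succ q$ has a witness $B$ such that $B+p$ and $B+q$ are near. If $f'\in C_t$ agrees with $f$ on all near assignments, then $f'=f$.*

**Proof:** Let $B$ be any witness. Put $J=D\cup\{p,q\}$ and $S=(A\triangle B)\setminus J$. Both $w(A)$ and $w(B+p)$ are within $t$ of $b$, and $|J|\le4$. Hence $|u(S)|\le6t$.

As long as $S$ has a nonempty subset of $u$-sum zero, flip that subset in $B$. This shrinks $S$ and preserves $w(B)$. By Lemma 2, we end with a witness that differs from $A$ in $O(t)$ variables, meeting $O(t^{2/3})$ cells. This proves the first statement.

Now let $(w',b')$ represent $f'$. Let $\Lambda$ be the larger of $1$ and the maximum rank. There are at most $4\Lambda$ cells. By (I2), or by the split itself, there is a $\succ$-chain with $\Lambda$ links. Since $f'$ agrees with $f$ on the witnesses just constructed, $w'$ strictly decreases along this chain. So some link $p\succ q$ has
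$$1\le g:=w'_p-w'_q\le t/\Lambda.$$
Let $B$ and $J$ be as above for this link.

Suppose $f(Y)=1$ and $f'(Y)=0$. We may take $Y$ to be a minimal true set of $f$, so $|w(Y)-b|\le t$. Give each variable of $(B\triangle Y)\setminus J$ a plus sign if it is in $Y$ and a minus sign otherwise. The signed $w$-weights have total in $[-6t,6t]$.

Partition these variables into minimal zero-sum blocks and a zero-sum free remainder. Apply Lemma 2 to the remainder, and to each block with one term removed. Every part has $O(t)$ variables and meets $O(t^{2/3})$ cells. Call a block *bad* if its signed $w'$-sum is negative.

* If there are at least $g$ bad blocks, flip $g$ of them in $B+p$. The value of $f$ remains $1$. Since $w'(B+p)\le b'+g-1$, the value of $f'$ becomes $0$.
* Otherwise, flip in $Y$ all blocks that are not bad. This preserves $w(Y)$ and does not increase $w'(Y)$.

In both cases $f$ and $f'$ disagree on an assignment that differs from $B$ only in $J$ and in at most $g$ parts. This assignment differs from $A$ in $O(t^2)$ variables, and the number of cells they meet is at most
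$$\min\big(4\Lambda,\ O(t^{5/3}/\Lambda)\big)=O(t^{5/6}).$$
So it is near, a contradiction.

If $f(Y)=0$ and $f'(Y)=1$, the same argument applies with a maximal false set $Y$, with $B+q$ in place of $B+p$, and with the blocks of positive signed $w'$-sum called bad. $\square$

We can now read the relation $\succ$ from the table of near types. Order the variables so that $q$ precedes $p$ whenever $p\succ q$. If two weights are out of order, they can be exchanged without changing $f$. So $f$ has a representation whose weights are nondecreasing in this order.

As in [AAB14], we enumerate these weight vectors. There are $\binom{n+t}t\le2^t\binom nt$ of them, with $O(nt)$ thresholds for each. A candidate is checked against the table by computing its least and greatest sum on each type. We return a candidate that agrees with the whole table. If the relation read from the table is cyclic, or no candidate agrees, we return nothing.

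When $\Gamma$ is fine, the table is correct and Lemma 10 shows that we return $f$. This proves Theorem 8.

### 5.2 The Algorithm for Any Target

**Step 1.** Ask $f(H)$ for a set $H$ of size $\lfloor n/2\rfloor$. If the answer is $0$, learn the dual of $f$ instead, and replace $H$ by its complement. We now have a true set $H$ of size at most $\lceil n/2\rceil$.

**Step 2.** Ask $f([t])$. Start from $[t]$ if it is true and from $H$ otherwise. Try deleting each element once, keeping the deletion whenever the set stays true. This gives a minimal true set $M$. If $M=\emptyset$, output the constant $1$.

Otherwise fix $p\in M$ and ask $f(M-p+q)$ for all $q\notin M$. Put
$$X=M\cup\{q\notin M:f(M-p+q)=1\},\qquad k=|M|\le\lceil n/2\rceil,$$
and define $m,k',Z$ as in Section 4. We hold a witness of relevance for every variable in $X$, and a witness for $p\succ q$ for every $q\in Z$.

**Step 3.** If an answer received so far disagrees with $T_{X,k}$, go to Step 4. Otherwise test $T_{X,k}$. Use Lemma 7 if $k,k'>t$, and the full test if not. If the test succeeds, output $T_{X,k}$. At the first counterexample, go to Step 4.

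There is one exception. If $k=t$ and $m\ge2t$, the family $\mathcal L$ of Lemma 6 is asked last. Once we reach $\mathcal L$, we ask all of it and output the function given by that lemma.

**Step 4.** Turn the counterexample into a split as follows, and apply Theorem 8.

If the counterexample is false for $f$, it contains a false $k$-subset of $X$. Move from $M$ to this subset by exchanges within $X$. An exchange that changes the value of $f$ witnesses $i\succ j$ for some $i,j\in X$. Since $j$ has a witness of relevance, this is a split.

If the counterexample is true for $f$, enlarge it to a set $B\cup Z$ with $B\subseteq X$ and $|B|=k-1$. Move from the false set $M-p$ to this set by adding elements of $Z$ and making exchanges within $X$. If the value changes at an exchange, we have a split as before. If it changes when $j\in Z$ is added, then $j$ is relevant and $p\succ j$, which is again a split.

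In both cases the split costs at most $n$ queries.

### 5.3 Complexity

The algorithm is proper, correct, and runs in time $N^{O(1)}$. It remains to show that it asks at most $N+1$ queries.

Take $E\ge n$ in Theorem 8. Steps 1, 2 and 4 together ask at most $E+4n\le5E$ queries. For a large absolute constant $t_0$, put
$$\eta=\begin{cases}n^{-1/2},&t<t_0,\\ n^{-2},&t\ge t_0.\end{cases}$$
We choose $t_0$ first and $n_0$ afterwards. We claim that
$$5E\le\eta N. \tag{2}$$

For $t\ge t_0$, use
$$\binom nr\Big/\binom nt=\prod_{s=r+1}^t\frac s{n-s+1}.$$
Every factor is at most $1$. At least $0.01t-1$ factors have $s\le0.99t$, and each of these is at most $1.97t/n<0.985$. Two of them cancel a factor $n^2$, so
$$\frac{n^2E}N\le2^{O(t^{5/6}\log t)}\cdot0.985^{\,0.01t-3}\le\frac15$$
when $t_0$ is large. For $t<t_0$ we have $E=O(n^{t-1})$ and $N=\Omega(n^t)$, so (2) holds when $n_0$ is large.

By (2), the total is at most $N$ whenever Step 3 asks at most $(1-\eta)N$ queries. There are three cases.

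**Case I: $\min(k,k')>t$.** If $t\ge t_0$, then $\binom{2t+1}t\le\binom nt=(1-\frac t{n+1})N$. If $t<t_0$, then $\binom{2t+1}t=O(1)$. In both ranges the test of Lemma 7 has size at most $(1-\eta)N$.

**Case II: $\min(k,k')<t$.** The full test has size at most $\binom{n+1}{t-1}=\frac t{n+2-t}N$. The fraction is at most $1-\frac3{n+2}$, and it is $O(1/n)$ when $t<t_0$. Again the size is at most $(1-\eta)N$.

**Case III: $\min(k,k')=t$.** The full test has size $\binom{m+1}t\le\frac{m+1}{n+1}N$. So we may assume $m+1>(1-\eta)(n+1)$. This gives $m=n$ if $t\ge t_0$, and $m\ge0.9n$ if $t<t_0$. In both ranges $k'\ge m+1-\lceil n/2\rceil>t$. Hence $k=t$ and $m\ge2t$, and Step 3 uses Lemma 6.

We have $|\mathcal L|\ge\frac3n\binom nt\ge\frac{3N}{2n}$ if $t\ge t_0$, and $|\mathcal L|=\Omega(N)$ if $t<t_0$. Thus $|\mathcal L|\ge\eta N$. If a counterexample appears before $\mathcal L$ is reached, Step 3 has asked at most $(1-\eta)N$ queries, and we are done.

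Otherwise Step 4 is never executed. The queries are then the one in Step 1, the full test, and those queries of Step 2 that lie outside the full test.

Suppose $m<n$. The queries $M-p+q$ with $q\in X$ belong to the full test. So at most $1+\lceil n/2\rceil+(n-m)$ queries of Step 2 lie outside it. This is less than
$$N-\binom{m+1}t=\sum_{\nu=m+1}^{n}\binom\nu{t-1},$$
since the last sum is at least $0.9n(n-m)$. The total is therefore at most $N+1$.

Finally, suppose $m=n$. The set $[t]$ was not a counterexample, so it is true and $M=[t]$. Every query of Step 2 then has size $t-1$ or $t$ and belongs to the full test. The total is exactly $N+1$.

Together with Theorem 5, this proves Theorem 1. $\square$
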